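# A Short Privacy Proof for the Distributed k-nn Classifier of Kantarcıoğlu and Clifton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantarcıoğlu and Clifton gave a protocol for k-nearest neighbor classification over data held at several sites. Their main theorem says that no single semi-honest party learns anything beyond its own input and output. We give a shorter proof, assuming private channels, semantically secure encryption, a pseudorandom permutation and private two-party subroutines. In place of four hand-built simulators we use one, which runs the protocol on dummy databases. We also show that, contrary to an aside in the original paper, the encryption of the comparison results cannot in general be deterministic.

## 1 Introduction

An organization asked to contribute confidential data to a joint computation needs a reason to believe that the data will stay confidential. A proof of privacy supplies that reason, provided someone can check it.

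Suppose several banks let an auditor classify a transaction by a vote among the $k$ most similar transactions in their combined records. The auditor should get the verdict, but nobody should find out which banks supplied the neighbors, how near they were, or how they voted. Kantarcıoğlu and Clifton [1] solved this *k-nearest neighbor* (k-nn) problem with the help of an untrusted site that colludes with no one. We reprove their theorem in their setting: the query is public, the querying and untrusted sites hold no data, and all parties follow the protocol and do not collude. The numbers of sites and neighbors are arbitrary, and distances may be tied. The cryptographic assumptions are listed in Section 3.2.

The idea is to let the protocol simulate itself. A database consistent with a given verdict is easy to invent: give every record that class. So we need only check that what a party sees does not depend on the other parties' data, except through its output. For the data sites and the querying site this comes down to a one-time pad. For the untrusted site it follows from one identity. List the candidates' random identifiers from nearest to farthest. The comparison results are then exactly the *inversions* of this list, so they are a function of the list alone.

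Section 2 reviews earlier work. Section 3 states the protocol and proves the theorem, and Section 4 records the costs.

## 2 Related Work

The closest work is the proof of Theorem 1 in [1]; we know of no different proof for this protocol. It constructs simulated messages separately for a data site, the permuting site, the untrusted site and the querying site. Its hardest step builds, identifier by identifier, a table of comparison shares consistent with a total order, and then argues that the table has the right distribution. We need no such construction, because an actual run of the protocol is automatically consistent. Later papers on private nearest neighbors, such as [2,3,4], analyze other protocols.

The general ideas we use are known. Simulation on dummy inputs is folklore. Haagh et al. [5, Theorem 1] formalize it for perfect security and efficiently invertible functions, and Bogdanov et al. [6] study the related notion of input privacy. That comparisons among randomly relabeled, distinct items reveal nothing is the intuition behind [1], and also underlies the sorting method of Hamada et al. [7]. Our contribution is the short proof obtained by combining these ideas. We invoke no result of [1–7].

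As in [1], two subroutines come from generic secure circuit evaluation [8,9,10], and they are handled by the standard composition theorem [10,11], stated below.

## 3 Secure k-nn Classification

Each data site $S_i$, $1\le i\le n$, holds a list $D_i$ of at least $k$ records, each with a class. Site $O$ issues a public query $(x,d,k)$, where $d$ is an efficiently computable distance. Distances and classes are bit strings of fixed public lengths. All sizes are polynomial in a security parameter $t$. We write $[A]$ for the bit that is 1 when $A$ holds.

Site $S_i$ takes its $k$ records nearest to $x$, settling ties by a fixed rule, and numbers them $\alpha=ik+j$ for $0\le j<k$. This gives $N=nk$ *candidates* $(x_\alpha,c_\alpha)$ in all. To break ties among candidates, the data sites have as a common input a key $u$ for a permutation $E_u$ of the $t$-bit strings. The *extended distances*
$$\delta_\alpha=d(x_\alpha,x)\,\|\,E_u(\alpha)$$
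are distinct, and the $k$ candidates with the smallest ones are the *winners*. The winners are $k$ nearest neighbors of $x$ in the combined data, since a record that is not a candidate is no nearer than any of the $k$ candidates of its own site.

The classification $C_x$ is the majority class of the winners, with a fixed rule for tied votes. It is a deterministic function of the input $D=(D_1,\dots,D_n,u)$. The task is to give $C_x$ to $O$ and nothing to anyone else.

### 3.1 The Algorithm

The protocol uses a permuting site $S_s$ and an untrusted site $C$. Encryption under the public keys of $C$ and $O$ is written $E_c$ and $E_o$. As in [1], $E_o$ has the Blum–Goldwasser form [12]: with coins $\rho$,
$$E_o(c;\rho)=(a(\rho),\,c\oplus b(\rho)).$$
Hence anyone can turn $E_o(c;\rho)$ into $E_o(c\oplus r;\rho)$.

**Protocol 1** (Kantarcıoğlu and Clifton [1]).

1. *Keys.* Sites $C$ and $O$ generate key pairs and announce the public keys. The data sites share a fresh random key $K$ for a permutation $E_K$ of the $t$-bit strings. Candidate $\alpha$ gets the identifier $id_\alpha=E_K(\alpha)$.
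2. *Comparison.* For each pair of candidates, named so that $id_\alpha<id_\beta$, their owners evaluate
$$(s_{\alpha\beta},s_{\beta\alpha})=f(\delta_\alpha,\delta_\beta)=([\delta_\alpha>\delta_\beta]\oplus r,\ r),$$
where $r$ is a fresh uniform bit. The owner of $\alpha$ gets $s_{\alpha\beta}$ and the owner of $\beta$ gets $s_{\beta\alpha}$. A site that owns both does this alone.
3. *Submission.* The owner of $\alpha$ forms the set $v_\alpha=\{(id_\beta,s_{\alpha\beta}):\beta\ne\alpha\}$ and sends $(id_\alpha,E_c(v_\alpha),E_o(c_\alpha))$ to $S_s$.
4. *Permutation.* Site $S_s$ forwards the $N$ tuples to $C$ in uniformly random order.
5. *Selection.* Site $C$ decrypts the sets and, from the bits $s_{\alpha\beta}\oplus s_{\beta\alpha}$, finds the tuples of the winners $w_1,\dots,w_k$. It draws independent uniform pads $r_1,\dots,r_k$ and sends the ciphertexts $E_o(c_{w_j}\oplus r_j)$ to $O$.
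6. *Vote.* Site $O$ decrypts these to $c'_1,\dots,c'_k$. Sites $O$ and $C$ evaluate $\mathrm{Maj}(c'_1\oplus r_1,\dots,c'_k\oplus r_k)$, with output to $O$ only.

Where [1] speaks of sets, an encoding has to be chosen. We write each $v_\alpha$ in order of identifier, and list the winners nearest first.

*Example 1.* Let $n=3$ and $k=1$, and suppose the identifiers, from nearest to farthest, are $5,2,7$. The shares combine to 1 for the pair $\{5,2\}$ and to 0 for $\{5,7\}$ and $\{2,7\}$. Thus the bit 1 marks the one pair that is out of order in the list $5,2,7$. This is so whatever the three distances are and whichever sites hold them.

### 3.2 Security of the Protocol

Indistinguishability is computational, against polynomial-size distinguishers. We make the following assumptions.

- **A1.** Channels are private. Sites $O$ and $C$ are distinct from each other, from $S_s$ and from the data sites. Site $S_s$ may be a data site.
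- **A2.** The schemes $E_c$ and $E_o$ decrypt without error and are semantically secure [13]. That is, given the public key, the encryptions of any two lists of messages of matching lengths are indistinguishable.
- **A3.** For random $K$, oracle access to $E_K$ is indistinguishable from oracle access to a uniformly random permutation.
- **A4.** The two-party subroutines in steps 2 and 6 privately compute the stated functionalities.

The proof in [1] treats ciphertexts of both schemes as indistinguishable from random strings. We need only the weaker property A2.

A party's *view* consists of its input, its coins and the messages it receives. A protocol *privately computes* a functionality, in the semi-honest model without collusion, if each party has a probabilistic polynomial-time simulator as follows [10]. The simulator gets the public values and that party's input and prescribed output. The simulated view, together with all prescribed outputs, must be indistinguishable from the real view together with all real outputs. If the functionality is deterministic and the protocol is always correct, it suffices to compare the views.

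**Composition theorem** ([11]; [10, Sections 7.3.1 and 7.5.2]). *Suppose a protocol privately computes a functionality using successive calls to a trusted party. If each call is replaced by a protocol that privately computes the functionality called, the resulting protocol privately computes the original functionality.*

No comparison in step 2 uses the outcome of another. Running them concurrently only reorders the messages of semi-honest parties, so we may take them one at a time, in a fixed order of the candidates' numbers.

**Theorem 1.** *Assume A1–A4. Against any one semi-honest party, Protocol 1 privately computes the functionality that gives the k-nn classification $C_x$ to $O$ and nothing to anyone else.*

*Proof.* By A4 and the composition theorem, we may let a trusted party evaluate $f$ and $\mathrm{Maj}$. Then $O$ always obtains $C_x$, because the shares determine the order of the $\delta_\alpha$ and $c'_j\oplus r_j=c_{w_j}$.

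Fix a party $P$. **The simulator runs the protocol on a dummy input $D'$ and outputs the view of $P$.** In $D'$, party $P$ keeps its input, and every other database consists of $k$ copies of $(x,c)$. Here $c=C_x$ if $P=O$, and $c$ is any fixed class otherwise. If $P$ does not hold $u$, any fixed key is used. Party $P$ has the same input and output under $D$ and $D'$. So it suffices to show that, on every input, its view is indistinguishable from a distribution determined by its own input and output and the public values.

Replace each ciphertext that $P$ receives from another party, under a key other than its own, by an encryption of zeros of the same length. The view contains neither the secret keys nor the coins of these ciphertexts, and no message to $P$ depends on decrypting them, so A2 makes the change indistinguishable. If $P=C$, also replace $E_K$ by a uniformly random permutation. This is allowed by A3, since $C$ does not see $K$, which serves only to compute identifiers. We can now read off the exact distribution of the view.

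*$P$ is a data site, or $S_s$, or both.* Besides its input and coins, keys, identifiers and encryptions of zeros, $P$ sees only one output of each call to $f$ that it joins. Each is masked by its own fresh $r$, so these are uniform bits, independent of each other and of the rest of the view.

*$P=O$.* Besides its coins and keys, $O$ sees $C_x$ and the ciphertexts $E_o(c_{w_j}\oplus r_j)$. The winners are fixed by $D$ and the pads are fresh, so these are $k$ independent encryptions of uniform strings.

*$P=C$.* Index the candidates by their ranks $1,\dots,N$ in increasing order of $\delta$, and let $y_p$ be the identifier of the candidate of rank $p$. The ranking is fixed by $D$, so $(y_1,\dots,y_N)$ is a uniformly random sequence of distinct strings. A comparison yields 1 exactly when the farther candidate has the smaller identifier. Thus
$$s_{pq}\oplus s_{qp}=[\,y_p>y_q\,]\qquad(p<q),\tag{1}$$
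and, given the identifiers, the pairs $(s_{pq},s_{qp})$ are independent and uniform subject to (1). Besides its coins and keys, $C$ sees only the tuples
$$\bigl(y_p,\ E_c(\{(y_q,s_{pq}):q\ne p\}),\ E_o(0)\bigr),\qquad 1\le p\le N,$$
in uniformly random order. This distribution does not involve $D$. $\square$

A parenthetical remark in [1] says that $E_c$ may be deterministic, although the cost analysis there uses probabilistic encryption for it. Assumption A2 excludes the deterministic variant, for which the theorem is false.

**Proposition 1.** *If $E_c$ is deterministic, Protocol 1 fails to be private already for $n=2$, $k=1$ and $S_s=S_1$.*

*Proof.* Put the record of $S_1$ at distance $1/2$ from $x$, and that of $S_2$ at distance either $1/4$ or $3/4$. In both cases $S_1$ has the same input and no output. It knows both identifiers and receives $E_c(\{(id_1,s_{21})\})$. By encrypting the two possible plaintexts it finds $s_{21}$. The bit $s_{12}\oplus s_{21}$ then tells it with certainty which case holds. $\square$

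## 4 Communication and Computation Cost Analysis

The costs of the protocol are those given in [1], where the dominant term comes from the $O(n^2k^2)$ secure comparisons. Simulation costs one run of the protocol with trusted calls, plus one use of a subroutine simulator for each call that $P$ joins.

In each of the real and dummy runs, the proof replaces at most $2nk$ ciphertexts and one permutation. It replaces nothing for $O$ or for a data site other than $S_s$. With trusted calls, the simulation for those parties is therefore exact.

## 5 Conclusions

Under A1–A4, the privacy of the Kantarcıoğlu–Clifton protocol against one semi-honest party follows from a single simulator, one-time pads and identity (1). The original paper also asserts, without proof and outside its theorem, a guarantee against malicious parties. We make no claim about that setting.
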